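\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A lower bound for every cyclic pivot strategy]{A lower bound on the number of sweeps of the Jacobi method under every cyclic pivot strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that no cyclic pivot strategy gives the Jacobi method the worst-case reduction of the off-norm that the classical strategy guarantees. For large $n$ and every cyclic ordering, there is an open set of Hermitian matrices of order $n$ on which the first $cn/\log^4n$ sweeps remove less than the fraction $1/n$ of the initial off-norm. The method is run in exact arithmetic, with the standard angles from $[-\pi/4,\pi/4]$. The same bound holds for the block method with at least $C\log^2n$ blocks of equal size and any core algorithm, if the eigenvectors are ordered by QR factorization with column pivoting. The matrices are nearly diagonal and have tightly clustered eigenvalues. The main tool is a theorem showing that the exact method can follow any finite list of rotation angles from $(-\pi/4,\pi/4)$ on a submatrix, to any accuracy, using three further coordinates per angle.
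\end{abstract}

\maketitle

\section{Introduction}

The Jacobi method diagonalizes a Hermitian matrix by unitary transformations, each of which annihilates one off-diagonal element or block. If the largest one is always taken, then the work of one sweep multiplies the off-norm by at most $e^{-1/2}$, whatever the matrix and its order. The dynamic strategies for parallel computers are built on this principle~\cite{BOV,YLK}, and uniformly random pivots give a similar bound in expectation~\cite{DS}. Cyclic strategies need no search and are the usual choice in practice. On the basis of experiments, Brent and Luk~\cite{BL} conjectured that $O(\log n)$ sweeps suffice.

The global theory of the cyclic methods started with the serial strategies~\cite{FH,HZ} and was carried over to the block methods in~\cite{Dr}. Hari and Begovi\'c Kova\v{c}~\cite{HB} introduced the large class of generalized serial strategies, and the complex block methods are treated in~\cite{BH}. These last results have the form $\off(A')\le\mu\off(A)$, where $A'$ is obtained from $A$ by a certain number of sweeps. The constant $\mu<1$ does not depend on $A$, but it approaches one rapidly as the order grows. One may hope that a well-chosen cyclic ordering admits a much better constant. The conclusion of~\cite{BH} also raises the question of how the cyclic and dynamic strategies compare.

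We show that, in this worst-case sense, every cyclic ordering is slow. For large $n$ and any ordering, there is an open set of Hermitian matrices $A$ for which the element-wise method gives
\begin{equation}\label{intro}
\off(A')>\Big(1-\frac1n\Big)\off(A)\qquad\text{after }\Big\lfloor\frac{n}{C\log^4n}\Big\rfloor\text{ sweeps}.
\end{equation}
Here $C$ is an absolute constant. The relation~\eqref{intro} also holds for the block method with $m\ge C\log^2n$ blocks of equal size, when the transformations are obtained by column pivoting as in~\cite{Dr}. If the blocks are large enough, the number of sweeps needed to halve the off-norm exceeds every polynomial in $m$.

The earlier negative results known to us concern particular orderings. The examples of nonconvergence in~\cite{Han,BL} depend on the angle that is used when the pivot submatrix does not determine it. The failure reported by Brodlie and Powell~\cite{BP} is caused by rounding errors. The closest result is in~\cite{BH4a,BH4b}: for a parallel ordering of order four, one exact sweep can leave the off-norm almost unchanged. In~\eqref{intro} the ordering is arbitrary, the number of sweeps is almost linear in $n$, no errors are injected, and every pivot submatrix has simple eigenvalues.

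The bound measures progress relative to $\off(A)$, as the upper bounds quoted above do. Our matrices contain widely separated scales, and $\off(A)/\|A\|_F$ is very small. We make no claim about typical matrices, floating-point computation, or the number of sweeps needed to reach $\off(A')\le\epsilon\|A\|_F$ with a fixed $\epsilon$.

The paper has six sections. Section~\ref{sec:method} describes the method. In Section~\ref{sec:relays} we find, for any ordering, rotations on a few indices that keep a part of the matrix away from the pivot positions. In Section~\ref{sec:real} we make the exact method perform prescribed rotations. The lower bound is proved in Section~\ref{sec:main}, and Section~\ref{sec:end} lists open problems.

\section{The complex block Jacobi method}\label{sec:method}

Let $A$ be a Hermitian matrix of order $n$, divided into blocks by the partition $(n_1,\ldots,n_m)$ of $n$. We call $1,\ldots,m$ \emph{indices} and $1,\ldots,n$ \emph{coordinates}. Let $\calP_m$ be the set of the $M=m(m-1)/2$ pairs of indices. A \emph{cyclic pivot strategy} repeats a fixed ordering $\calO$ of $\calP_m$, and one repetition is a \emph{sweep}. The block Jacobi method is the iteration
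\[
A^{(k+1)}=\big(U^{(k)}\big)^*A^{(k)}U^{(k)},\qquad k\ge0,\qquad A^{(0)}=A.
\]
If $(i,j)$ is the $k$th pivot pair, the unitary matrix $U^{(k)}$ differs from the identity only in the submatrix
\[
\widehat U=\begin{bmatrix}U_{ii}&U_{ij}\\U_{ji}&U_{jj}\end{bmatrix},
\]
which diagonalizes the corresponding \emph{pivot submatrix} of $A^{(k)}$. The procedure that computes the columns of $\widehat U$ is the \emph{core algorithm}. We write $\off(A)=\|A-\diag(A)\|_F$. All logarithms are natural.

The columns of $\widehat U$ still have to be ordered. We use only the following assumption.
\begin{itemize}
\item[\textbf{Q}] If the pivot submatrix has simple eigenvalues, and its eigenvectors can be ordered so that $\sigma_{\min}(U_{ii})>1/\sqrt2$, then the method uses such an order.
\end{itemize}
The standard element-wise method, where $n_1=\cdots=n_m=1$ and the angles lie in $[-\pi/4,\pi/4]$, satisfies \textbf{Q}. For a real matrix with $a_{ii}\ne a_{jj}$ it uses
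\begin{equation}\label{rot}
\widehat U=\begin{bmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{bmatrix},\qquad
\tan2\phi=\frac{2a_{ij}}{a_{ii}-a_{jj}},\qquad|\phi|<\frac\pi4 .
\end{equation}

\begin{Definition}
A step is \emph{regular} if its pivot submatrix has simple eigenvalues and $\sigma_{\min}(U_{ii})>1/\sqrt2$. A \emph{regular run} is a finite initial part of the iteration in which all steps are regular.
\end{Definition}

\begin{Lemma}\label{lem:reg}
\begin{itemize}
\item[(i)] Any core algorithm, followed by the column permutation from the QR factorization with column pivoting of $[U_{ii}\ U_{ij}]$, satisfies $\mathbf Q$.
\item[(ii)] If $A$ has a regular run, then all methods satisfying $\mathbf Q$ reproduce the off-norms of this run.
\item[(iii)] In that case every Hermitian $\widetilde A$ close to $A$ has a regular run of the same length, which tends to the run of $A$ as $\widetilde A\to A$.
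\end{itemize}
\end{Lemma}

\begin{proof}
Let $\sigma_{\min}(U_{ii})>1/\sqrt2$. Each column of $U_{ii}$ is at distance more than $1/\sqrt2$ from the span of the other columns of $U_{ii}$. The columns of $U_{ij}$ have norms less than $1/\sqrt2$, because $U_{ii}U_{ii}^*+U_{ij}U_{ij}^*=I$. Column pivoting therefore selects the columns of $U_{ii}$, wherever they initially stand. This proves (i).

The same norm bounds show that a regular step determines which eigenvectors go to which block. By induction, two methods satisfying \textbf{Q} give iterates that differ only by permutations and phase factors inside the blocks. This proves (ii). Assertion (iii) follows from the continuity of eigenvectors belonging to simple eigenvalues.
\end{proof}

\section{Pivot orderings and Jacobi annihilators}\label{sec:relays}

In this section the angles are free parameters, as they are in the Jacobi annihilators of~\cite{HZ,HB,BH}.

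Fix an ordering $\calO$ and a set $W$ of $w$ indices. The \emph{partner cycle} of $a\in W$ is the cyclic order on $W\setminus\{a\}$ in which the pairs $\{a,a'\}$ appear in $\calO$.

\begin{Definition}
A \emph{$K$-relay} is a nonempty set $X\subseteq W$ together with, for each $a\in X$, an arc $I_a$ of the partner cycle of $a$. Each arc is split into an initial part $I_a^{\rm in}$ and a final part $I_a^{\rm out}$. Every $a\in X$ is required to have at least $K$ \emph{exits}, that is, indices $a'\in X$ with $a'\in I_a^{\rm out}$ and $a\in I_{a'}^{\rm in}$.

A \emph{post} is a set $\{b\}\subset W$, with $I_b=W\setminus\{b\}$. A relay $X$ and a relay or post $Y$ are \emph{separated} if $X\cap Y=\emptyset$ and there are no $a\in X$, $b\in Y$ with both $b\in I_a$ and $a\in I_b$.
\end{Definition}

\begin{Proposition}\label{prop:relay}
There is an absolute integer constant $C_0$ such that, if $K\ge1$ and $w\ge C_0K^2$, then $W$ contains a $K$-relay that is separated from a post or from another $K$-relay.
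\end{Proposition}

We prepare the proof with two lemmas. Put $[a;p,q,r]=1$ if $p,q,r$ appear in this cyclic order in the partner cycle of $a$, and $[a;p,q,r]=-1$ otherwise. Call a set of four indices \emph{balanced} if
\begin{equation}\label{bal}
[p;q,r,s]-[q;p,r,s]+[r;p,q,s]-[s;p,q,r]=0 .
\end{equation}
Each index contributes one term, and a transposition of two labels changes the sign of every contribution. Hence the condition does not depend on the labelling.

\begin{Lemma}\label{lem:post}
If more than $Kw^3$ quadruples are unbalanced, then there is a $K$-relay separated from a post.
\end{Lemma}

\begin{proof}
In an unbalanced quadruple, three of the terms in~\eqref{bal} are equal. Its elements can then be named $b,a_0,a_1,a_2$ so that
\begin{equation}\label{tri}
[a_i;b,a_{i-1},a_{i+1}]=1,\qquad i\in\mathbb Z/3\mathbb Z .
\end{equation}
Fix $b$ for which more than $Kw^2$ triples satisfy~\eqref{tri}.

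For $a\ne b$, let $D_a$ initially be the list of $W\setminus\{a,b\}$ in the order of the partner cycle of $a$, starting after $b$. Say that $a'\in W\setminus\{a,b\}$ is \emph{open} for $a$ if $a'\notin D_a$ and $a\in D_{a'}$. As long as some $a$ has $D_a\neq\emptyset$ and fewer than $K$ open indices, delete the last element of $D_a$.

Suppose that all lists become empty. Let $\tau(a,a')$ be the time at which $a'$ leaves $D_a$. For a triple satisfying~\eqref{tri}, choose $i$ that minimizes $\tau(a_i,a_{i-1})$. By~\eqref{tri} and by minimality,
\[
\tau(a_i,a_{i+1})<\tau(a_i,a_{i-1})<\tau(a_{i+1},a_i).
\]
Thus $a_{i+1}$ is open for $a_i$ just before $a_{i-1}$ leaves $D_{a_i}$. The triple is determined by one of at most $w^2$ deletions and one of fewer than $K$ open indices. This contradicts the choice of $b$.

So the procedure stops with $X=\{a:D_a\ne\emptyset\}$ nonempty. For $a\in X$, let $I_a^{\rm in}$ be the remaining part of its list and $I_a^{\rm out}$ the deleted part. The open indices belong to $X$ and are exits. No $I_a$ contains $b$.
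\end{proof}

Consider two systems of partner cycles on $\{1,\ldots,24\}$, in which the cycle of $r$ is
\[
(1,\ldots,r-1,r+1,\ldots,24)\quad\text{or}\quad(r-1,\ldots,1,r+1,\ldots,24).
\]
They are called \emph{convex} and \emph{twisted}, respectively. These two systems, and the two obtained from them by reversing all cycles, are the four \emph{models}. The next lemma is a case of a Ramsey-type theorem of Arroyo, Richter, Salazar and Sullivan, which extends a result of~\cite{PST}.

\begin{Lemma}[{\cite[Theorem~2]{ARSS}}]\label{lem:ramsey}
There is an integer $R_0$ with the following property. If each element of a set of size $R_0$ carries a cyclic order of the other elements, then some $24$ elements can be numbered so that their induced cyclic orders form one of the four models.
\end{Lemma}

\begin{proof}[Proof of Proposition~\ref{prop:relay}]
By Lemma~\ref{lem:post} we may assume that at most $Kw^3$ quadruples are unbalanced. For $w\ge12$ this is at most the fraction $48K/w$ of all quadruples. By averaging Lemma~\ref{lem:ramsey} over the subsets of size $R_0$, one of the models is formed by at least the fraction $c_0=R_0^{-24}/4$ of the ordered $24$-tuples of distinct indices. Fix this model. We will hold a part of such a tuple fixed and let the rest vary, as is done in positive fraction versions of the Erd\H{o}s--Szekeres theorem (cf.~\cite{BV}).

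\emph{Step 1: markers and classes.} Let $\ell=\lceil32K/c_0\rceil$. Choose uniformly at random $16+8\ell$ distinct indices: two \emph{markers} $i^-,i^+$ and a list of $\ell$ \emph{candidates} for each $i=1,\ldots,8$. A selection $(a_1,\ldots,a_8)$, with one candidate from each list, is \emph{good} if
\begin{itemize}
\item the tuple $(1^-,a_1,1^+,\ldots,8^-,a_8,8^+)$ forms the model, and
\item every quadruple consisting of some $a_i$, any other candidate and two markers is balanced.
\end{itemize}
The second condition fails with probability at most $8\cdot8\ell\cdot\binom{16}2\cdot48K/w$. This is at most $c_0/2$ if $C_0$ is large. Hence some outcome has at least $c_0\ell^8/2$ good selections.

Repeatedly remove a candidate that lies in fewer than $c_0\ell^7/32$ of the remaining good selections, together with those selections. At most $c_0\ell^8/4$ selections are removed, so some remain. Let $V_i$ be what remains of the $i$th list. For $j\ne i$, each $a\in V_i$ shares a remaining selection with at least $c_0\ell/32\ge K$ elements of $V_j$.

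\emph{Step 2: the positions of the other pairs.} Suppose first that the model is convex or twisted. The markers divide each partner cycle into gaps. In the cycle of $a\in V_i$ and for $j\ne i$, call the gap between $j^-$ and $j^+$ \emph{gap $j$}.

Take any $a\in V_i$ and $b\in V_j$, $i\neq j$, not necessarily from a common selection. In the cycle of a marker $u$, each of $a,b$ lies in the gap prescribed by the model. These gaps are different, since at least one of the pairs $\{i^-,i^+\}$, $\{j^-,j^+\}$ does not contain $u$, and the gap it bounds contains only one of $a,b$. So $[u;v,a,b]$ has its model value for all markers $u\ne v$. By~\eqref{bal}, the same is true for
\[
d(u,v)=[a;u,v,b]-[b;u,v,a].
\]
When $d(u,v)=\pm2$, both terms are determined.

In the convex model $d(j^-,j^+)=-2$. Hence $b$ lies in gap $j$ of $a$ and, by symmetry, $a$ lies in gap $i$ of $b$. We call this the \emph{expected position}.

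In the twisted model let $i<j$. The model cycles are
\begin{align*}
a:&\quad i^-,\ldots,1^-,\ i^+,\ldots,j^-,\ b,\ j^+,\ldots,8^+,\\
b:&\quad j^-,\ldots,i^+,\ a,\ i^-,\ldots,1^-,\ j^+,\ldots,8^+ .
\end{align*}
They give $d(i^+,j^-)=2$ and $d(1^-,j^+)=d(i^-,8^+)=-2$. Therefore, in the cycle of $a$, the index $b$ lies either in gap $j$ or in the gap from $1^-$ to $i^+$, which we call $\alpha$. In the cycle of $b$, the index $a$ lies either in gap $i$ or in the gap from $8^+$ to $j^-$, which we call $\beta$. Finally, $d(i^-,i^+)=0$ excludes the two mixed cases. So the pair is either in the expected position, or in gap $\alpha$ of the lower class and gap $\beta$ of the higher class.

\emph{Step 3: the relays.} We use two circuits of classes,
\begin{align*}
\text{convex:}&\quad1\to3\to5\to1,&&2\to6\to4\to2,\\
\text{twisted:}&\quad4\to3\to6\to8\to4,&&2\to1\to5\to7\to2 .
\end{align*}
Let $X$ and $Y$ be the unions of the sets $V_i$ over the first and the second circuit. If $p\to i\to s$ and $a\in V_i$, let $I_a$ extend from the beginning of gap $p$ to the end of gap $s$, and let $I_a^{\rm out}$ be gap $s$. An element of $V_s$ that shares a good selection with $a$ is an exit of $a$. By Step~1, $X$ and $Y$ are $K$-relays.

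The following tables list the gaps of the other circuit that lie in $I_a$, $a\in V_i$. The second table also records $\alpha$ and $\beta$.
\[
\begin{array}{c|ccc|ccc}
\text{convex, }i&1&3&5&2&4&6\\\hline
\text{gaps}&2,6&2,4&4,6&5&1&3
\end{array}
\]
\[
\begin{array}{c|cccc|cccc}
\text{twisted, }i&3&4&6&8&1&2&5&7\\\hline
\text{gaps}&5&\beta&1,2,7,\alpha&5&3,4&8,\beta&6,\alpha&3,4
\end{array}
\]
No two classes list each other, so a pair in the expected position cannot violate separation. The other position would need the lower class in $\{5,6\}$ and the higher class in $\{2,4\}$, which is impossible. Thus $X$ and $Y$ are separated.

For a reversed model, Step~2 is unchanged, because reversal preserves~\eqref{bal}. We traverse both circuits backwards. The arcs consist of the same gaps as before, and the same tables apply.
\end{proof}

Now we turn relays into rotations. Let $X,Y$ be disjoint sets of indices. Assign a real plane rotation $R$ to each pair inside $X$ and to each pair inside $Y$. For $G^{(0)}\in\R^{X\times Y}$, define
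\begin{equation}\label{G}
G^{(k+1)}=\begin{cases}
R^TG^{(k)}&\text{if the $k$th pivot pair lies in }X,\\
G^{(k)}R&\text{if it lies in }Y,\\
G^{(k)}-g^{(k)}_{ab}e_ae_b^T&\text{if it is }\{a,b\},\ a\in X,\ b\in Y,\\
G^{(k)}&\text{otherwise}.
\end{cases}
\end{equation}
This is the action of the Jacobi annihilators on one off-diagonal submatrix. Each step is linear and does not increase the Frobenius norm.

\begin{Proposition}\label{prop:hide}
Let $K,T\ge1$ be integers and $w=C_0K^2\le m$. For every ordering of $\calP_m$ there are disjoint nonempty sets $X,Y$ with $|X|+|Y|\le w$, rotations with angles in $(-\pi/4,\pi/4)$, and a matrix $G^{(0)}$ such that
\[
\|G^{(0)}\|_F\le1,\qquad\|G^{(TM)}\|_F\ge1-4Tw\,(3/4)^K .
\]
\end{Proposition}

\begin{proof}
Put $\gamma=3/4$ and take $X,Y$ from Proposition~\ref{prop:relay}. Extend the strategy periodically to negative $k$. For $a\in X$, each passage through $I_a$ occupies an interval of steps, from the first pair of the arc to the last one. During these intervals we call $a$ \emph{active}.

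We define nonnegative vectors $x^{(k)}\in\R^X$. Start with $e_a$, for some $a\in X$, at the step $k_0\in(-M,0]$ at which a passage through $I_a$ begins. Whenever the pivot pair is $\{a,a'\}$, where $a\in X$ and $a'$ is an exit of $a$, replace $(x_a,x_{a'})$ by
\[
\Big(\gamma x_a,\ \sqrt{x_{a'}^2+(1-\gamma^2)x_a^2}\Big).
\]
This takes $r(\sin\psi,\cos\psi)$ to $r(\sin\psi',\cos\psi')$, where $\sin\psi'=\gamma\sin\psi$ and $\cos\psi'\ge\cos\psi\ge0$. It is a rotation with
\[
\cos(\psi-\psi')\ge\cos^2\psi+\gamma\sin^2\psi\ge\gamma>1/\sqrt2 .
\]
We use it as $R^T$ in that step of~\eqref{G}; the rotation assigned to a pair may change from sweep to sweep. For all other pairs in $X$ we use the identity. At the end of each passage through $I_a$, discard $x_a$, that is, set it to zero.

Only active indices carry nonzero components. While $I_a^{\rm out}$ is traversed, $x_a$ receives nothing and is multiplied by $\gamma$ at least $K$ times. Hence every discarded component is at most $\gamma^K$.

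Define $y^{(k)}\in\R^Y$ in the same way, or let $y^{(k)}=1$ if $Y$ is a post. Up to step $TM$, the components discarded from $x$ and $y$ have the sum
\[
\Delta\le(T+1)w\gamma^K\le2Tw\gamma^K .
\]
By separation, $x^{(k)}_ay^{(k)}_b=0$ whenever the $k$th pivot pair is $\{a,b\}$, $a\in X$, $b\in Y$. So $x^{(k)}(y^{(k)})^T$ obeys~\eqref{G}, except for the discards. Take $G^{(0)}=x^{(0)}(y^{(0)})^T$. Then $G^{(TM)}$ is within $\Delta$ of $x^{(TM)}(y^{(TM)})^T$, whose norm is at least $1-\Delta$.
\end{proof}

\section{Prescribed rotations in the exact method}\label{sec:real}

The angles of the Jacobi method are determined by the initial matrix, so Proposition~\ref{prop:hide} does not apply to it directly. The next theorem removes this obstacle.

Let $X$ be a set of $q\ge1$ indices. Call the first coordinate of each block $a\in X$ \emph{distinguished}, and denote it also by $a$. Let $E\in\R^{n\times X}$ consist of the corresponding columns of the identity. During $T$ sweeps there are $p=Tq(q-1)/2$ steps whose pivot pair lies in $X$. We call them \emph{controlled}. For $\theta\in\R^p$, let $R^{(k)}(\theta)\in\R^{X\times X}$ be the rotation through $\theta_\rho$ in the pivot plane if step $k$ is the $\rho$th controlled step, and the identity otherwise.

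A \emph{timer} is a set of three coordinates that lie in three different blocks outside $X$.

\begin{Theorem}\label{tm:real}
Let $\calO$ be any ordering of $\calP_m$, and suppose that there are $p$ pairwise disjoint timers. For every $\theta\in(-\pi/4,\pi/4)^p$ and $\delta>0$, there is a real symmetric matrix $A$ with a real regular run of $T$ sweeps such that
\begin{equation}\label{follow}
\|U^{(k)}E-ER^{(k)}(\theta)\|_2\le\delta,\qquad0\le k<TM .
\end{equation}
Each diagonal block of $A$ is a diagonal matrix with distinct entries.
\end{Theorem}

Near a cluster of eigenvalues, the entries inside the cluster are governed by a Schur complement and are quadratic in the entries that connect the cluster with the rest of the matrix~\cite{Wil}. We let each timer contribute one such quadratic term, and show that these terms can be made linearly independent as functions of the step.

The \emph{data} of a timer $Z$ are a real symmetric definite matrix $H\in\R^{Z\times Z}$ and a matrix $F\in\R^{X\times Z}$. We update them by the following rules.
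\begin{itemize}
\item[\textbf{T1}] If the pivot blocks contain two coordinates of $Z$, let $R$ be the Jacobi rotation~\eqref{rot} of $H$ in that plane. Set $H\leftarrow R^THR$ and $F\leftarrow FR$.
\item[\textbf{T2}] If one pivot block is $a\in X$ and the other contains $z\in Z$, subtract $f_{az}/h_{zz}$ times row $z$ of $H$ from row $a$ of $F$.
\item[\textbf{T3}] If both pivot blocks are in $X$, set $F\leftarrow R^{(k)}(\theta)^TF$.
\end{itemize}
In the remaining steps nothing changes. The data are \emph{admissible} if every $H^{(k)}$, $k\ge0$, has distinct diagonal entries. Put
\[
\Gamma^{(k)}=F^{(k)}\big(H^{(k)}\big)^{-1}\big(F^{(k)}\big)^T .
\]

\begin{Lemma}\label{lem:timer}
Let all angles in $\mathbf{T3}$ be zero. Fix a timer and a pair $\{a,a'\}\subseteq X$, and let $k_1<k_2<\cdots$ be the steps with this pivot pair. Consider all admissible data for which $F$ vanishes outside the rows $a,a'$. Then the vectors
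\[
\big(\Gamma^{(k_1)}_{aa'},\ldots,\Gamma^{(k_T)}_{aa'}\big)
\]
span $\R^T$.
\end{Lemma}

\begin{proof}
The three planes of $Z$ are visited in a fixed cyclic order. Let $H$ have the diagonal $10,20,30$, the entry zero in the plane that is visited last in a sweep, and ones in the other two planes. All its iterates have off-norm at most $2$. By Weyl's inequality, the eigenvalues are within $2$ of $10,20,30$, and the sorted diagonal entries of each $H^{(k)}$ are within $4$ of these numbers. So the diagonal entries always differ by at least $2$.

Before each rotation, the previous pivot entry is zero and the other two off-diagonal entries are nonzero. Indeed, the current angle $\phi$ is then nonzero, and the two entries $0,\xi$ outside the pivot plane become $\pm\xi\sin\phi$ and $\xi\cos\phi$. The second of them is the next pivot. The squares of the pivots have a finite sum, so the angles and $\off(H^{(k)})$ tend to zero.

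Let $\lambda$ be the smallest eigenvalue of $H$, which is simple. Let $u^{(k)}$ be a corresponding unit eigenvector of $H^{(k)}$, updated by $u\leftarrow R^Tu$. Every row of $H^{(k)}$ has a nonzero off-diagonal entry. Therefore $h^{(k)}_{zz}>\lambda$ for all $z$ and $k$.

For $\sigma<\lambda$, take the data $H-\sigma I$ and the matrix $F$ whose rows $a,a'$ both equal $(u^{(0)})^T$. The shift does not change the rotations in \textbf{T1}. The entries of $F^{(k)}$ are rational functions of $\sigma$ with no pole at $\lambda$. At $\sigma=\lambda$, both \textbf{T1} and \textbf{T2} preserve $F^{(k)}u^{(k)}$, the latter because $(H^{(k)}-\lambda I)u^{(k)}=0$. Hence
\[
\lim_{\sigma\uparrow\lambda}(\lambda-\sigma)\,\Gamma^{(k)}_{aa'}=1\qquad\text{for every }k .
\]
Thus none of the countably many rational functions $\Gamma^{(k)}_{aa'}$ vanishes identically. Fix $\sigma<\lambda$ such that $g_s=\Gamma^{(k_s)}_{aa'}\ne0$ for all $s\ge1$.

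In one sweep, each row of $F$ is multiplied by three rotations and by three matrices from \textbf{T2}. As the sweeps proceed, the rotations tend to $I$ and the other factors tend to $I-e_ze_z^T$, one for each $z\in Z$. Their product tends to zero. Since $\|(H^{(k)}-\sigma I)^{-1}\|_2$ is constant,
\begin{equation}\label{decay}
\lim_{s\to\infty}|g_s|^{1/s}=0 .
\end{equation}

The data reached after $r$ sweeps are again admissible, and they produce the vector $(g_{r+1},\ldots,g_{r+T})$. Suppose that these vectors, $r\ge0$, do not span $\R^T$. Then $(g_s)$ satisfies a nontrivial linear recurrence with constant coefficients. At least two coefficients are nonzero, since $g_s\ne0$. After the zero coefficients at both ends are dropped, the companion matrix of the recurrence is invertible. So the nonzero vectors of consecutive terms cannot decay faster than geometrically. This contradicts~\eqref{decay}.
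\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:real}]
If $q=1$, take a diagonal matrix with distinct entries. Let $q\ge2$.

\emph{Step 1: a linear system.} Assign $T$ timers to each pair in $X$. By Lemma~\ref{lem:timer}, we can choose their data one after another so that the $T$ vectors belonging to this pair are linearly independent. Denote all the chosen data by $(H_\mu,F_\mu)$, $1\le\mu\le p$, and now update them with general angles $\theta$.

Let $S^{(0)}\in\R^{X\times X}$ be diagonal with distinct entries, and $S^{(k+1)}=R^{(k)}(\theta)^TS^{(k)}R^{(k)}(\theta)$. For $c\in\R^p$, put
\begin{equation}\label{B}
B^{(k)}=S^{(k)}+\sum_{\mu=1}^pc_\mu\Gamma_\mu^{(k)} .
\end{equation}
We require $B^{(k+1)}_{aa'}=0$ for every controlled step $k$, where $\{a,a'\}$ is its pivot pair. This is a square linear system
\[
L(\theta)c=-s(\theta),
\]
whose coefficients are trigonometric polynomials in $\theta$.

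At $\theta=0$, each $F_\mu^{(k)}$ vanishes outside the two rows of its own pair. Hence $L(0)$ is block diagonal, with one nonsingular block for each pair. Also $s(0)=0$, so that $c=0$ and $B^{(k)}=S^{(0)}$.

Wherever $\det L(\theta)\ne0$, substitute the solution $c(\theta)$ into~\eqref{B}. By Cramer's rule, each of the $p$ expressions
\[
\det L(\theta)\,\big(B^{(k+1)}_{aa}-B^{(k+1)}_{a'a'}\big)
\]
is a trigonometric polynomial. Like $\det L$, it is nonzero at $\theta=0$. After an arbitrarily small change of the given $\theta$, we may assume that none of these polynomials vanishes at $\theta$.

In every controlled step, $B^{(k+1)}=R^{(k)}(\theta)^TB^{(k)}R^{(k)}(\theta)$, and the resulting $2\times2$ pivot submatrix is $\diag(d,d')$ with $d\ne d'$. Before the step, its diagonal entries therefore differ by $(d-d')\cos2\theta_\rho\ne0$, and its off-diagonal entry is $\frac12(d-d')\sin2\theta_\rho$. So $\theta_\rho$ is the Jacobi angle~\eqref{rot} of $B^{(k)}$.

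\emph{Step 2: a limit process.} Replace $(H_\mu,F_\mu)$ by $(\eta_\mu H_\mu,|c_\mu\eta_\mu|^{1/2}F_\mu)$, where $\eta_\mu\ne0$ and $c_\mu\eta_\mu\ge0$. This multiplies every $\Gamma^{(k)}_\mu$ by $c_\mu$, so the weights disappear from~\eqref{B}. Choose the numbers $|\eta_\mu|$ so that the numerical ranges of the new definite matrices $H_\mu$ are pairwise disjoint.

Call a coordinate \emph{idle} if it is neither distinguished nor in a timer. Let $D$ be a diagonal matrix on the idle coordinates, with distinct nonzero entries outside those ranges. Up to a permutation of the coordinates, define
\[
N^{(k)}=\begin{bmatrix}
B^{(k)}&F_1^{(k)}&\cdots&F_p^{(k)}&0\\
(F_1^{(k)})^T&H_1^{(k)}\\
\vdots&&\ddots\\
(F_p^{(k)})^T&&&H_p^{(k)}\\
0&&&&D
\end{bmatrix}.
\]
Then $N^{(k+1)}=(V^{(k)})^TN^{(k)}V^{(k)}$, where $V^{(k)}$ is as follows.
\begin{itemize}
\item[(a)] If both pivot blocks are in $X$, it is the rotation through $\theta_\rho$ on their distinguished coordinates.
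\item[(b)] If neither is in $X$, it is the product of the disjoint rotations from \textbf{T1}.
\item[(c)] If they are $a\in X$ and $r\notin X$, then
\[
V^{(k)}=I-\sum_{z\text{ in block }r}\frac{N^{(k)}_{az}}{N^{(k)}_{zz}}\,e_ze_a^T .
\]
\end{itemize}
For the submatrices $F_\mu$ and $H_\mu$ this is a restatement of \textbf{T1}--\textbf{T3}. For $B$ it follows because the congruences (b) and (c) preserve the Schur complement $B-\sum_\mu\Gamma_\mu$, while (a) rotates it in the same way as $S^{(k)}$.

\emph{Step 3: the exact method.} Let $P_\varepsilon$ be the diagonal matrix with $\varepsilon$ at the distinguished coordinates and $1$ elsewhere. Put $A_\varepsilon=P_\varepsilon N^{(0)}P_\varepsilon$. We show by induction on $k\le TM$ that, for small $\varepsilon>0$, the matrix $A_\varepsilon$ has a real regular run with
\[
N^{(k)}_\varepsilon:=P_\varepsilon^{-1}A_\varepsilon^{(k)}P_\varepsilon^{-1}\longrightarrow N^{(k)},\qquad\varepsilon\to0 .
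\]
The idle coordinates stay decoupled throughout. A step with the matrix $U$ transforms $N_\varepsilon^{(k)}$ by congruence with $P_\varepsilon UP_\varepsilon^{-1}$. So it suffices to find a regular step with $P_\varepsilon UP_\varepsilon^{-1}\to V^{(k)}$.

In case (a), the pivot submatrix is the direct sum of a part of $D$ and $\varepsilon^2$ times a $2\times2$ matrix that tends to the pivot submatrix of $B^{(k)}$. By Step~1, it has simple eigenvalues and is diagonalized by a rotation whose angle tends to $\theta_\rho$.

In case (b), the pivot submatrix tends to a direct sum of matrices of orders one and two, with at most one summand from each timer. The limit has simple eigenvalues and is diagonalized by $V^{(k)}$, whose cosines exceed $1/\sqrt2$. So there is a regular step with $U\to V^{(k)}$. In both (a) and (b), $U$ commutes with $P_\varepsilon$.

In case (c), the pivot submatrix has the form
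\[
\begin{bmatrix}O(\varepsilon^2)&\varepsilon f_\varepsilon^T\\ \varepsilon f_\varepsilon&D_\varepsilon\end{bmatrix},
\]
where the coordinate $a$ is written first. Here $f_\varepsilon$ and $D_\varepsilon$ tend to the corresponding parts $f_0$ and $D_0$ of $N^{(k)}$, and $D_0$ is diagonal with distinct nonzero entries. So there is a regular step with $U\to I$. Let $(\upsilon,v^T)^T$ be the eigenvector in column $a$, with the eigenvalue $\kappa\to0$. From $(D_\varepsilon-\kappa I)v=-\varepsilon\upsilon f_\varepsilon$ we obtain $v/\varepsilon\to-D_0^{-1}f_0$. This gives $P_\varepsilon UP_\varepsilon^{-1}\to V^{(k)}$.

In all three cases $UE\to ER^{(k)}(\theta)$, which proves~\eqref{follow} for small $\varepsilon$. Each block contains at most one distinguished coordinate and at most one coordinate of each timer, and never both kinds. Hence the diagonal blocks of $A_\varepsilon$ have the stated form.
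\end{proof}

\section{The lower bound under an arbitrary cyclic strategy}\label{sec:main}

We can now prove the main result. The parameter $\nu$ allows us to treat the element-wise and block methods together.

\begin{Theorem}\label{tm:main}
There is an absolute constant $C$ with the following property. Let $(n_1,\ldots,n_m)$ be a partition of $n$, let $n_0=\min_in_i$, and let $\nu$ satisfy
\[
2\le\nu\le mn_0,\qquad m\ge C\log^2\nu .
\]
Put $T=\lfloor\nu/(C\log^4\nu)\rfloor$. For every ordering $\calO$ of $\calP_m$ there is an open set of Hermitian matrices of order $n$, containing a real positive definite matrix, on which every block Jacobi method with the ordering $\calO$ that satisfies $\mathbf Q$ gives
\begin{equation}\label{main}
\off\big(A^{(TM)}\big)>\Big(1-\frac1\nu\Big)\off(A).
\end{equation}
\end{Theorem}

\begin{proof}
We may assume $T\ge1$. Let
\[
C=12\cdot10^4C_0^2,\qquad K=\lceil8\log\nu\rceil\le10\log\nu,\qquad w=C_0K^2 .
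\]
Then $m\ge\max\{4w,28\}$, $Tw^2\le\nu/12$ and $(3/4)^K\le\nu^{-2}$. Proposition~\ref{prop:hide} gives sets $X,Y$, rotations for $T$ sweeps, and matrices $G^{(k)}$ with
\begin{equation}\label{Gbound}
\|G^{(0)}\|_F\le1,\qquad\|G^{(TM)}\|_F\ge1-\frac1{3\nu}.
\end{equation}

Split the indices into two sets $W_1\supseteq X$ and $W_2\supseteq Y$, each with at least $\lfloor m/2\rfloor$ elements. Each of $W_1\setminus X$ and $W_2\setminus Y$ contains at least $m/24$ disjoint triples of blocks. Hence each supplies at least $mn_0/24\ge Tw^2/2$ disjoint timers.

Apply Theorem~\ref{tm:real} to the orderings that $\calO$ induces on $W_1$ and $W_2$, with the angles just chosen and a tolerance $\delta$. We obtain matrices $A_1,A_2$, their regular runs, and the matrices $E_1,E_2$ from~\eqref{follow}. We number these runs by the steps of the full strategy, keeping $A_i^{(k)}$ unchanged when the pivot pair is not inside $W_i$.

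For $\eta,\omega>0$, define, up to a permutation of the blocks,
\[
A=\begin{bmatrix}\eta A_1&\mathsf G^{(0)}\\(\mathsf G^{(0)})^T&\eta A_2+\omega I\end{bmatrix},\qquad\mathsf G^{(0)}=E_1G^{(0)}E_2^T .
\]
Define $\mathsf G^{(k)}$ as follows. A step inside $W_1$ multiplies it from the left by the transposed transformation of the first run. A step inside $W_2$ multiplies it from the right by the transformation of the second run. Any other step sets its pivot block to zero. By~\eqref{follow} and induction,
\begin{equation}\label{close}
\|\mathsf G^{(k)}-E_1G^{(k)}E_2^T\|_F\le k\delta .
\end{equation}

We claim that, for fixed $\eta$ and large $\omega$, the matrix $A$ has a regular run of $T$ sweeps with
\begin{equation}\label{limit}
A^{(k)}-\begin{bmatrix}0&0\\0&\omega I\end{bmatrix}\longrightarrow
\begin{bmatrix}\eta A_1^{(k)}&\mathsf G^{(k)}\\(\mathsf G^{(k)})^T&\eta A_2^{(k)}\end{bmatrix},\qquad\omega\to\infty .
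\end{equation}
We use induction on $k$. For a pivot pair inside $W_1$ or $W_2$, the shift does not affect the eigenvectors, and the claim follows from the regularity of the two runs.

For any other pivot pair, the two diagonal blocks are separated by the shift $\omega$, while the off-diagonal block is bounded. An orthogonal matrix $I+O(1/\omega)$ annihilates that block and changes the diagonal blocks by $O(1/\omega)$. After the shift is removed, each of these blocks tends to a diagonal matrix with distinct entries, since the diagonal blocks of $A_1^{(k)}$ and $A_2^{(k)}$ have this form. So there is a regular step with $U^{(k)}\to I$, which changes the diagonal blocks by $o(1)$. This proves~\eqref{limit}.

It follows that
\[
\lim_{\omega\to\infty}\off^2\big(A^{(k)}\big)=2\|\mathsf G^{(k)}\|_F^2+\eta^2\off^2\big(A_1^{(k)}\big)+\eta^2\off^2\big(A_2^{(k)}\big).
\]
First choose $\delta=1/(3\nu TM)$. By~\eqref{Gbound} and~\eqref{close}, $\|\mathsf G^{(0)}\|_F\le1$ and $\|\mathsf G^{(TM)}\|_F\ge1-2/(3\nu)$. Then choose $\eta$ small and finally $\omega$ large. This gives~\eqref{main} for the constructed run.

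Adding a multiple of the identity makes $A$ positive definite and changes neither the transformations nor the off-norms. By Lemma~\ref{lem:reg}, the strict inequality~\eqref{main} holds in a neighborhood of this matrix, for all methods satisfying \textbf{Q}.
\end{proof}

\begin{Corollary}\label{cor}
For every cyclic ordering and every method satisfying $\mathbf Q$, there is an open set of Hermitian matrices on which halving the off-norm takes more than $T$ sweeps, where
\begin{itemize}
\item[(i)] $T=\lfloor n/(C\log^4n)\rfloor$ for the element-wise method and all large $n$;
\item[(ii)] $T=\lfloor n/(C\log^4n)\rfloor$ for $n\ge2$ and $m\ge C\log^2n$ blocks of equal size;
\item[(iii)] $T=\lfloor Cm^{-2}e^{\sqrt{m/C}}\rfloor$ for $m\ge C$ blocks, each of size at least $e^{\sqrt{m/C}}$.
\end{itemize}
\end{Corollary}

\begin{proof}
Take $\nu=n$ for (i) and (ii), and $\nu=e^{\sqrt{m/C}}$ for (iii).
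\end{proof}

For comparison, let the diagonal blocks of $A$ be diagonal, and always take a pivot block of the largest Frobenius norm. Each step multiplies the squared off-norm by at most $1-1/M$. So $2M$ steps, the work of two sweeps, halve the off-norm of every such matrix. In the cases (i) and (ii), every cyclic strategy is therefore slower in the worst case by a factor of at least $n^{1-o(1)}$.

\section{Conclusion and open problems}\label{sec:end}

An estimate $\off(A')\le\mu\off(A)$ for all Hermitian matrices, with $\mu<1$ independent of $n$, needs at least $n^{1-o(1)}$ sweeps of the standard element-wise method under every cyclic ordering. Enlarging the class of generalized serial strategies cannot change this. Theorem~\ref{tm:real} also shows that the freedom of the angles in the Jacobi annihilators is not only a device of the proofs. On a small submatrix and over many sweeps, the exact method comes arbitrarily close to every choice of angles from $(-\pi/4,\pi/4)$.

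The constant $C$ comes from a Ramsey-type theorem and is very large, so the result is asymptotic. Our construction spends three coordinates on each controlled rotation and cannot give more than a linear number of sweeps in $n$. We have not decided whether every cyclic ordering needs a superpolynomial number of exact sweeps in $n$. It also remains open whether a polynomial lower bound holds under every ordering for matrices whose off-norm is comparable to their norm.

\end{document}
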